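\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs,tikz,fullpage}
\usepackage{hyperref}
\usepackage[capitalize]{cleveref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\rVor}{\mathrm{rVor}}
\newcommand{\Gg}{\mathcal{G}}
\newcommand{\td}{\mathrm{td}}
\newcommand{\supp}{\mathrm{supp}}

\title{Reverse Temporal Voronoi Games\\ Can Force Equilibria of Linear Support}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the reverse temporal Voronoi game, each of two players picks a vertex of a temporal graph and collects the vertices that arrive at her choice first. Pawlowski and Froese (JGAA~'24) examined 24 classes of temporal graphs and found that 17 of them contain a graph without a pure Nash equilibrium. We determine how far these negative results can be strengthened. Each of the 17 classes contains, for infinitely many~$n$, an $n$-vertex graph on which both players randomize over $\Omega(n)$ vertices in every mixed Nash equilibrium. If every vertex in use may fall short of a best response by $r\le n$, then $\Omega(n/(r+1))$ vertices remain necessary. This happens already on a path with one disappearing edge and on a cycle with two late or two disappearing edges, and fewer changing edges do not suffice. The bound is tight on temporal paths and cycles, and no temporal graph exceeds it by more than a factor of $O(\log^{3/2}n)$.
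\end{abstract}

\section{Introduction}

Voronoi games on graphs, due to D\"urr and Thang~\cite{DT07}, model competition in a network: every player occupies a vertex, and every vertex goes to the nearest player. Boehmer et al.~\cite{BFHLNR21} moved the game to temporal graphs, whose edges are available only at certain time steps. In their \emph{classic} game, a vertex goes to the player who arrives there first. Pawlowski and Froese~\cite{PF24} introduced the \emph{reverse} game, in which the vertices travel to the players. For eight types of underlying graphs and three types of temporal behavior, they decided whether two players always have a pure Nash equilibrium. In 17 of the 24 cases the answer is no.

These counterexamples leave open how badly equilibria fail. Mixed equilibria always exist~\cite{Nash51}, and it is conceivable that on a path with a single changing edge a lottery over two or three vertices always restores stability. We show that a constant fraction of all vertices may be needed. In fact, up to a polylogarithmic factor, such a path is as bad as any temporal graph, at every level of approximation.

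\paragraph*{Related Work.}
The closest work is~\cite{PF24}. It gives a nine-vertex path with one disappearing edge and a seven-vertex cycle with two late edges, both without a pure equilibrium. It also states without proof that a cycle with one changing edge always has a pure equilibrium, and it proposes to study more restricted temporal behavior and other forms of equilibria. Our two main examples have the same shapes as those two, with different lengths and times. We know of no earlier bounds on the supports of equilibria in temporal Voronoi games.

In two-player games with $n$ strategies and payoffs in $[0,1]$, sampling gives $\varepsilon$-approximate equilibria with supports of size $O(\varepsilon^{-2}\log n)$~\cite{Alt94,LMM03}. Anbalagan et al.~\cite{AHLNVW15} prove support lower bounds for well-supported equilibria of general games. For the zero-sum majority game of an election, Charikar, Ramakrishnan and Wang~\cite{CRW25} obtain $O(\varepsilon^{-2})$ by exploiting that each voter orders the strategies linearly. We combine the same observation with standard tools from discrepancy theory. Si~\cite{Si26} shows that exact equilibria may need linear support in a different game, played with competing random walks on a static graph; that bound does not extend to approximate equilibria.

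\paragraph*{Our Contributions.}
An \emph{$r$-equilibrium} is a pair of mixed strategies in which every vertex in use is within an additive~$r$ of a best response. Its \emph{size} is the larger of the two support sizes. For a class~$\mathfrak C$ of temporal graphs, let $\sigma_{\mathfrak C}(n,r)$ be the least~$s$ such that the two-player reverse game has an $r$-equilibrium of size at most~$s$ on every graph in~$\mathfrak C$ with at most $n$ vertices. The negative results of~\cite{PF24} say that $\sigma_{\mathfrak C}(n,0)\ge2$ for large~$n$. We prove the following (see \Cref{tab:results}).

\begin{theorem}\label{thm:main}
Let $\mathfrak C$ be one of the 17 classes in \Cref{tab:results} that do not guarantee a pure Nash equilibrium. Then, uniformly for $0\le r\le n$,
\[
\sigma_{\mathfrak C}(n,r)=\Omega\Big(\frac n{r+1}\Big)
\qquad\text{and}\qquad
\sigma_{\mathfrak C}(n,r)=O\Big(\frac n{r+1}\log^{3/2}n\Big).
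\]
In particular, $\sigma_{\mathfrak C}(n,0)=\Theta(n)$. The upper bound holds for the class of all temporal graphs, and for paths and cycles it holds without the logarithmic factor.
\end{theorem}

The lower bounds apply to each player separately and to all equilibria, symmetric or not. On monotonically growing cycles and on monotonically shrinking paths and cycles, they use the least possible number of changing edges. They also widen the gap between the two games: on growing cycles~\cite{BFHLNR21} and on shrinking split graphs~\cite{PF24}, the classic game always has a pure equilibrium. For temporally connected cycles we reach the absolute limit: for odd $n\ge33$, both players can be forced to use all $n$ vertices. Our examples have lifetime $\Theta(n)$, and we do not optimize constants.

\begin{table}[t]
\centering\footnotesize
\def\arraystretch{1.25}
\caption{The value of $\sigma_{\mathfrak C}(n,r)$ for $0\le r\le n$, where $\rho=n/(r+1)$. Entries marked~$^*$ are from~\cite{PF24}. The symbol $\widetilde\Theta$ allows a factor $O(\log^{3/2}n)$ in the upper bound. References point to the lower bounds.\vspace{6pt}}
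\label{tab:results}
\begin{tabular}{llll}
\toprule
&\textbf{Temporally}&\textbf{Monotonically}&\textbf{Monotonically}\\
&\textbf{connected}&\textbf{growing}&\textbf{shrinking}\\
\midrule
Paths&$1^*$&$1^*$&$\Theta(\rho)$ (Thm.~\ref{thm:path})\\
Trees&$1^*$&$1^*$&$\widetilde\Theta(\rho)$ (Thm.~\ref{thm:path})\\
Cycles&$\Theta(\rho)$ (Thm.~\ref{thm:rotate})&$\Theta(\rho)$ (Thm.~\ref{thm:grow})&$\Theta(\rho)$ (Cor.~\ref{cor:shrink})\\
Grids&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Thm.~\ref{thm:path})\\
Cliques&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$1^*$\\
Complete $\ell$-partite (fixed $\ell\ge2$)&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$1^*$\\
Threshold&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$1^*$\\
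Split&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:ham})&$\widetilde\Theta(\rho)$ (Cor.~\ref{cor:shrink})\\
\bottomrule
\end{tabular}
\end{table}

\paragraph*{Organization of the Paper.}
\Cref{sec:prel} fixes the notation. \Cref{sec:lower} contains the examples and \Cref{sec:upper} the upper bounds, which together prove \Cref{thm:main}. Open questions follow in \Cref{sec:conc}.

\section{Preliminaries}\label{sec:prel}

We write $[n]=\{1,\dots,n\}$ and use $\mathbf 1[\cdot]$ for indicators. Logarithms have base two.

\paragraph*{Temporal Graphs.}
We use the model of~\cite{BFHLNR21,PF24}. A \emph{temporal graph} $\Gg=(V,(E_t)_{t\ge1})$ has $n=|V|$ vertices and a set~$E_t$ of undirected edges for every step~$t$. The sequence is constant from some step on, and the first such step is the \emph{lifetime}. The \emph{underlying graph} has edge set $\bigcup_tE_t$, and words such as path, grid or split graph refer to it. An edge of the underlying graph is \emph{changing} if it is missing from some~$E_t$. We call $\Gg$ \emph{monotonically growing} if $E_t\subseteq E_{t+1}$ for all~$t$, and \emph{monotonically shrinking} if $E_t\supseteq E_{t+1}$ for all~$t$.

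A \emph{temporal walk} traverses its edges at strictly increasing steps, each at a step where it is present. The \emph{temporal distance} $\td(v,p)$ is the earliest step at which a temporal walk from~$v$ arrives at~$p$. It is $0$ if $v=p$ and $\infty$ if there is no such walk. If all distances are finite, then $\Gg$ is \emph{temporally connected}. This holds for every growing graph whose underlying graph is connected.

\paragraph*{Reverse Temporal Voronoi Games.}
In $\rVor(\Gg,2)$, a player at~$p$ whose opponent is at~$q$ receives
\[
u(p,q)=|\{v\in V:\td(v,p)<\td(v,q)\}|.
\]
Thus $u(p,p)=0$ and $u(p,q)+u(q,p)\le n$. A \emph{mixed strategy} is a probability distribution~$y$ on~$V$, and a player \emph{uses} the vertices in its support $\supp(y)$. Let $u(p,y)=\sum_qy(q)u(p,q)$ and $\beta(y)=\max_pu(p,y)$. For $r\ge0$, a pair $(x_1,x_2)$ of mixed strategies is an \emph{$r$-equilibrium} if
\[
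u(p,x_{3-i})\ge\beta(x_{3-i})-r\qquad\text{for all }i\in[2]\text{ and }p\in\supp(x_i).
\]
This is the usual \emph{well-supported} notion of approximation. One may think of~$r$ as a fee for abandoning the vertex one has drawn. The $0$-equilibria are the Nash equilibria, and the pure ones are those of size one. The two expected payoffs sum to at most~$n$, so every $r$-equilibrium satisfies
\begin{equation}\label{eq:sum}
\beta(x_1)+\beta(x_2)\le n+2r.
\end{equation}

\section{Graphs That Force Large Supports}\label{sec:lower}

We treat the three types of temporal behavior in turn.

\subsection{Temporally Connected Graphs}

Temporally connected trees always have a pure equilibrium~\cite{PF24}. One more edge can lead to the opposite extreme. Our schedule is a cyclic version of the path of Boehmer et al.~\cite{BFHLNR21} whose edges are active one after another.

\begin{theorem}\label{thm:rotate}
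For every $n\ge33$, there is a temporally connected $n$-vertex cycle~$\mathcal R$ such that the following holds in $\rVor(\mathcal R,2)$.
\begin{enumerate}
\item[(1)] In every $r$-equilibrium, each player uses at least $n/(4r+8)$ vertices.
\item[(2)] If $n$ is odd, then in every Nash equilibrium each player uses all $n$ vertices.
\end{enumerate}
\end{theorem}

\begin{proof}
Take the vertex set $[n]$ and the edges $e_i=\{i,i+1\}$, with vertices and indices modulo~$n$. Let $E_1=\{e_n,e_1\}$, let $E_t=\{e_t\}$ for $2\le t\le2n$, and let $E_t=E_{2n}$ afterwards. The arrival times are as follows.
\begin{itemize}
\item A vertex $v\notin\{1,n\}$ reaches $v-1$ at step $v-1$, and $v+j$ at step $v+j-1$ for $j\in[n-2]$.
\item Vertex $1$ reaches $n$ at step~1, and $1+j$ at step~$j$ for $j\in[n-2]$.
\item Vertex $n$ reaches $1$ at step~1, $n-1$ at step $n-1$, and $j$ at step $n+j-1$ for $2\le j\le n-2$.
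\end{itemize}
So every~$v$ first reaches its two neighbors and then $v+2,v+3,\dots,v-2$, strictly in this order. With $j=(p-q)\bmod n$, this gives
\[
\begin{array}{c|cccccc}
j&0&1&2&3,\dots,n-3&n-2&n-1\\\hline
u(p,q)&0&2&2\text{ or }3&j&n-3\text{ or }n-2&n-2
\end{array}
\]
and in particular $u(p,q)\ge j-1$.

(1) Against a strategy~$y$, draw $q'$ from~$y$ and play $q'-1$. Let $q$ be the opponent's independent draw. If $q=q'$, then $j=n-1$. Otherwise, the values of~$j$ for $(q,q')$ and $(q',q)$ sum to $n-2$. Hence $\beta(y)\ge n/2-2+n\|y\|_2^2/2$. Now \eqref{eq:sum} gives $\|x_1\|_2^2+\|x_2\|_2^2\le(4r+8)/n$, and the claim follows from $|\supp(y)|\ge1/\|y\|_2^2$.

(2) By the table, $u(p+1,q)\ge u(p,q)$ for all $q\ne p+1$, with equality for at most four such~$q$. By~(1), each player uses at least five vertices. Thus, if a player uses~$p$, then her opponent uses $p+1$, since otherwise $p+1$ would be strictly better than~$p$. It follows that both supports are closed under adding~2. As $n$ is odd, both equal~$[n]$.
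\end{proof}

\subsection{Monotonically Growing Graphs}\label{sec:grow}

Our monotone examples adapt a classical argument from all-pay auctions (see, e.g.,~\cite{BKV96}): nobody bids just above a gap in the opponent's support, since a lower bid would win equally often. Small supports always contain such a gap.

\begin{lemma}\label{lem:gap}
Let $S_1,S_2\subseteq\mathbb R$ be finite sets, one of which has at most $s$ elements. Let $d>0$ and $h\in S_1\cup S_2$. Then there are $i\in[2]$ and $h'\in S_i$ with $h-2sd\le h'\le h$ and $S_{3-i}\cap[h'-d,h')=\emptyset$.
\end{lemma}

\begin{proof}
Start at~$h$ in a set containing it. As long as possible, move to an element of the other set that is smaller by a positive amount of at most~$d$. The sequence decreases strictly and alternates between the sets, so it has at most $2s+1$ terms. Let $h'$ be the last one.
\end{proof}

\paragraph*{Common Setup.}
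The proofs of \Cref{thm:grow,thm:path} start in the same way. The graph has $\Theta(k)$ vertices for an integer~$k$, and positions and payoffs are measured in units of~$k$ vertices. Let $(x_1,x_2)$ be an $r$-equilibrium whose smaller support has $s$ vertices. Let $\delta\in(0,1)$ be a small absolute constant, and put $d=\lceil(r+1)/\delta\rceil/k$. We assume that
\begin{equation}\label{eq:small}
(2s+1)d\le\delta
\end{equation}
and derive a contradiction. Since $2s+1\le3s$ and $d\le2(r+1)/(\delta k)$, this proves $s>\delta^2k/(6(r+1))$. Under~\eqref{eq:small} we have
\begin{equation}\label{eq:err}
(r+1)/k\le\delta d\le\delta^2 .
\end{equation}
So leaving a vertex in use, also for a random target, gains at most $\delta d$ units. Moreover, a uniform choice among at least $\delta k$ vertices hits any given vertex with probability at most~$\delta$. All constants hidden in $O(\cdot)$ are independent of $\delta$, $k$, $r$ and~$s$.

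\medskip
In the next example, many vertices wait at two late edges. They all go to the same player, and the players outbid each other for them.

\begin{theorem}\label{thm:grow}
There is a constant $c>0$ such that, for every $n\ge156$, some monotonically growing $n$-vertex cycle~$\mathcal C$ with two changing edges has the following property. For every $r\ge0$, each player uses at least $cn/(r+1)$ vertices in every $r$-equilibrium of $\rVor(\mathcal C,2)$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.07cm,y=1cm]
\draw[very thick] (-75,0)--(40,0);
\draw[very thick] (-38,1.2)--(3,1.2);
\draw[very thick,dashed] (-75,0)--(-38,1.2);
\draw[very thick,dashed] (40,0)--(3,1.2);
\foreach \x in {-75,-38,0,40}{\fill (\x,0) circle (2pt);\node[below] at (\x,-0.05) {$\x$};}
\fill (-38,1.2) circle (2pt);\fill (3,1.2) circle (2pt);
\node[above] at (-17.5,1.2) {$A$};\node[above] at (-17.5,0) {$B$};
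\node at (-68,0.85) {$t\ge n$};\node at (42,0.85) {$t\ge n+35k$};
\end{tikzpicture}
\caption{The growing cycle of \Cref{thm:grow}. The solid paths are always present.}
\label{fig:cycle}
\end{figure}

\begin{proof}
Let $k=\lfloor n/156\rfloor$. Let $B$ be the path whose vertices are the multiples of $1/k$ in $[-75,40]$, in their natural order. Let $A$ be a path on the remaining $41k+O(1)$ vertices. Both paths are always present. One end of~$A$ is joined to $-75$ from step~$n$ on, and the other end is joined to $40$ from step $n+35k$ on (\Cref{fig:cycle}).

Every vertex reaches all of its own path before step~$n$. For $p\in B$, we have $\td(v,p)=k|v-p|$ if $v\in B$, and
\[
\td(v,p)=\min\{n+k(p+75),\ n+35k+k(40-p)\}=n+k(75-|p|)\qquad\text{if }v\in A.
\]
Put $f=u/k-78$. Up to an error of $O(1/k)$, we obtain for $p\in B$
\begin{equation}\label{eq:cyc}
f(p,q)=\begin{cases}
\phantom{-}(p+q)/2-3+41\cdot\mathbf 1[|p|>|q|]&\text{if $q\in B$ and $p<q$,}\\
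-(p+q)/2-38+41\cdot\mathbf 1[|p|>|q|]&\text{if $q\in B$ and $p>q$,}\\
\phantom{-}37&\text{if $q\in A$.}
\end{cases}
\end{equation}
Assume~\eqref{eq:small}. By \eqref{eq:sum} and~\eqref{eq:err}, the two best-response values with respect to~$f$ sum to at most $O(\delta)$. Let $F=A\cup\{q\in B:|q|\ge39\}$.

\emph{Step 1: $x_1(F)+x_2(F)\le2/5+O(\delta)$.}
Let $z_1$ and $z_2$ be uniform on the vertices in $[-38-\delta,-38]$ and in $[-40-\delta,-40]$, respectively, and let $z=(11z_1+z_2)/12$. For fixed $q\in B$, a vertex~$p$ drawn from $z_1$ or $z_2$ satisfies $|p|=|q|$ with probability at most~$\delta$. Write $g=|q+38|/2$. Then \eqref{eq:cyc} gives the following lower bounds, up to $O(\delta)$:
\[
\begin{array}{l|ccc}
&f(z_1,q)&f(z_2,q)&f(z,q)\\\hline
q\in B,\ q\le38&g&-g-1&(10g-1)/12\\
q\in B,\ q>38&-3&37&4/12\\
q\in A&37&37&37
\end{array}
\]
The last column is always at least $-1/12$. It is at least $4/12$ on~$F$, because $g\ge1/2$ for $q\le-39$. So $z$ earns at least $(5x_i(F)-1)/12-O(\delta)$ against~$x_i$. Summing over $i\in[2]$ proves the claim.

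\emph{Step 2: some player uses a vertex $q\in B$ with $|q|\ge40$.}
For $q\in B$ with $|q|<40$, we have $f(-40,q)=18+q/2$ and $f(40,q)=-17-q/2$, up to $O(1/k)$. Against $q\in A$, both choices earn $37+O(1/k)$. If the claim were false, a fair coin flip between $-40$ and $40$ would therefore earn at least $1/2-O(\delta)$ against both $x_1$ and~$x_2$. This is impossible for small~$\delta$.

\emph{Step 3: a profitable deviation.}
Apply Lemma~\ref{lem:gap} to the sets $S_i=\{|q|:q\in B\cap\supp(x_i)\}$, starting from the value found in Step~2. We obtain a player who uses a vertex $p\in B$ with $|p|-d\ge40-\delta\ge39$, while her opponent's strategy~$y$ uses no $q\in B$ with $|p|-d\le|q|<|p|$. Let her move by~$d$ towards~$0$. Up to $O(1/k)$, the effect is as follows.
\begin{itemize}
\item Against $q\in B$ with $|q|<|p|-d$, she keeps~$A$ and gains $d/2$. This covers all $q\notin F$.
\item Against $q\in B$ with $|q|\ge|p|$, she did not win~$A$ before, so she loses at most $d/2$. (For $q=p$ she had won nothing.)
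\item Against $q\in A$, nothing changes.
\end{itemize}
By Step~1 and~\eqref{eq:err}, she gains at least $(1-2y(F))d/2-O(1/k)\ge(1/10-O(\delta))d$. For small~$\delta$ this exceeds $\delta d$, a contradiction.
\end{proof}

As observed in~\cite{PF24}, edges that appear after all arrivals do not affect the game. This settles the rest of the first two columns of \Cref{tab:results}.

\begin{corollary}\label{cor:ham}
Every Hamiltonian graph on $n\ge156$ vertices underlies a monotonically growing graph on which each player uses at least $cn/(r+1)$ vertices in every $r$-equilibrium. For infinitely many~$n$, this applies to grids, cliques, threshold graphs, split graphs, and complete $\ell$-partite graphs for each fixed $\ell\ge2$.
\end{corollary}

\begin{proof}
Schedule a Hamiltonian cycle as in \Cref{thm:grow}. All temporal distances are below~$2n$, so adding the other edges at step~$2n$ changes none of them. For even~$n$, the $2\times(n/2)$ grid is Hamiltonian. So is the clique, which is a threshold graph and a split graph. Finally, splitting the two color classes of an even cycle with $n\ge\ell$ into $\ell$ nonempty parts yields a Hamiltonian complete $\ell$-partite graph.
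\end{proof}

\subsection{Monotonically Shrinking Graphs}

On a path, one disappearing edge is enough. Each side of the edge has vertices that cannot cross it in time. Competition within a side draws the players away from the edge, until it pays to jump to the other side.

\begin{theorem}\label{thm:path}
There is a constant $c'>0$ such that, for every $k\ge1$, some monotonically shrinking path~$\mathcal P$ with $n=22k$ vertices and one changing edge has the following property. For every $r\ge0$, each player uses at least $c'n/(r+1)$ vertices in every $r$-equilibrium of $\rVor(\mathcal P,2)$.
\end{theorem}

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.42cm,y=1cm]
\draw[very thick] (-10,0)--(0,0);
\draw[very thick,dotted] (0,0)--(0.9,0);
\draw[very thick] (0.9,0)--(12,0);
\foreach \x in {-10,-6,0,6,12}{\draw (\x,-0.08)--(\x,0.08);\node[below] at (\x,-0.05) {$\x$};}
\fill (0,0) circle (2pt);\fill (0.9,0) circle (2pt);
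\draw[|-|] (-10,0.5)--(6,0.5) node[midway,above] {\small vertices reaching $p\le0$};
\draw[|-|] (-6,-0.85)--(12,-0.85) node[midway,below] {\small vertices reaching $p>0$};
\end{tikzpicture}
\caption{The shrinking path of \Cref{thm:path}. The dotted edge disappears after step~$6k$.}
\label{fig:path}
\end{figure}

\begin{proof}
The vertices are the multiples of $1/k$ in $(-10,12]$, in their natural order. The edge $\{0,1/k\}$ is present in the first $6k$ steps only, and all other edges are always present. A position $p\le0$ is reached exactly by the vertices in $(-10,6]$, and a position $p>0$ exactly by those in $(-6,12]$ (\Cref{fig:path}). If $v$ reaches~$p$, then $\td(v,p)=k|v-p|$.

If $p\le0<q$, then the midpoint $(p+q)/2$ lies in $(-6,6]$. Hence, for any two distinct positions, each player wins exactly those vertices that reach her and lie strictly on her side of the midpoint. Put $f=u/k-6$. Up to an error of $O(1/k)$,
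\begin{equation}\label{eq:path}
f(p,q)=\begin{cases}
4\cdot\mathbf 1[p\le0]+(p+q)/2&\text{if }p<q,\\
6\cdot\mathbf 1[p>0]-(p+q)/2&\text{if }p>q.
\end{cases}
\end{equation}
For $q=p$, both expressions are upper bounds on $f(p,p)=-6$.

Assume~\eqref{eq:small}. By \eqref{eq:sum} and~\eqref{eq:err}, the two best-response values with respect to~$f$ sum to at most $10+O(\delta)$. Let $z_-$ and $z_+$ be uniform on the vertices in $[-2-\delta,-2]$ and in $[3-\delta,3]$, respectively. Each hits a given vertex~$q$ with probability at most~$\delta$, so \eqref{eq:path} yields
\begin{equation}\label{eq:dev}
f(z_-,q)\ge2+\frac{|q+2|}2-O(\delta),\qquad
f(z_+,q)\ge3+\frac{|q-3|}2-O(\delta).
\end{equation}
Let $L$ and $R$ be the smallest and the largest vertex in $\supp(x_1)\cup\supp(x_2)$.

\emph{Step 1: $L\ge-2-O(\delta)$ and $R\le3+O(\delta)$.}
If $L\le0$, then $L$ earns at most $4+(L+q)/2+O(\delta)$ against each $q\ge L$, whereas $z_-$ earns at least $3+q/2-O(\delta)$. A player using~$L$ can thus gain $-1-L/2-O(\delta)$, which proves the first bound. If $R>0$, then $R$ earns at most $6-(R+q)/2+O(\delta)$ against each $q\le R$, whereas $z_+$ earns at least $9/2-q/2-O(\delta)$. The gain $(R-3)/2-O(\delta)$ proves the second bound.

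\emph{Step 2: $L\ge-\delta$.}
Suppose that $L<-\delta$. Apply Lemma~\ref{lem:gap} to the negated supports, starting from~$-L$. We obtain a player who uses a vertex~$p$ with $p+d\le L+\delta<0$, while her opponent's strategy~$y$ uses no vertex in $(p,p+d]$. Let $w=y([L,p])$. Up to $O(1/k)$, moving to $p+d$ gains $d/2$ against each $q>p+d$ and loses at most $d/2$ against each $q\le p$. By~\eqref{eq:err}, we get $(1-2w)d/2\le O(\delta d)$, that is, $w\ge1/2-O(\delta)$.

Now let her move from~$p$ to~$z_+$ instead. By \eqref{eq:path} and~\eqref{eq:dev}, the following holds up to $O(\delta)$.
\begin{itemize}
\item Against $q\in[L,p]$, she had at most $-L$ and gets at least $(9-L)/2$.
\item Against $q>p$, she had $4+(L+q)/2$ and gets at least $(3+q)/2$.
\end{itemize}
Her gain is therefore at least
\[
w\,\frac{9+L}2-(1-w)\,\frac{5+L}2-O(\delta)=1+\Big(w-\frac12\Big)(7+L)-O(\delta).
\]
Since $0<7+L<7$ by Step~1, this is at least $1-O(\delta)$, a contradiction.

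\emph{Step 3: $R\ge1-O(\delta)$.}
Let $R'=\max\{R,0\}$. The vertex $R'+1/k$ exists by Step~1, and it earns at least $6-R'-O(\delta)$ against both $x_1$ and~$x_2$. So $12-2R'\le10+O(\delta)$, which proves the claim.

\emph{Step 4: a profitable deviation.}
Apply Lemma~\ref{lem:gap} to the supports, starting from~$R$. We obtain a player who uses a vertex~$p$ with $p-d\ge R-\delta>0$, while her opponent's strategy~$y$ uses no vertex in $[p-d,p)$. Let $w=y([p,R])$. Up to $O(1/k)$, moving to $p-d$ gains $d/2$ against each $q<p-d$ and loses at most $d/2$ against each $q\ge p$. As in Step~2, it follows that $w\ge1/2-O(\delta)$.

Now let her move from~$p$ to $\min\{L,0\}-1/k$. By Step~2, this vertex earns at least $4+q/2-O(\delta)$ against each $q\ge L$. So the following holds up to $O(\delta)$.
\begin{itemize}
\item Against $q\in[p,R]$, she had at most~$R$ and gains at least $4-R/2$.
\item Against $q\in[L,p)$, she had $6-(R+q)/2$ and gains at least $R/2-2+q$, where $q\ge-\delta$.
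\end{itemize}
Her gain is therefore at least
\[
w\Big(4-\frac R2\Big)+(1-w)\Big(\frac R2-2\Big)-O(\delta)=1+\Big(w-\frac12\Big)(6-R)-O(\delta).
\]
Since $0<6-R<6$ by Steps 1 and~3, this is at least $1-O(\delta)$. This contradiction refutes~\eqref{eq:small}.
\end{proof}

Paths are trees and, as in~\cite{PF24}, count as grids with one row. Because \Cref{thm:path} tolerates additive errors, it also transfers to the two remaining classes.

\begin{corollary}\label{cor:shrink}
For every $k\ge1$, there are
\begin{enumerate}
\item[(1)] a monotonically shrinking cycle with $22k$ vertices and two changing edges, and
\item[(2)] a monotonically shrinking split graph with $44k$ vertices,
\end{enumerate}
on which each player uses $\Omega(k/(r+1))$ vertices in every $r$-equilibrium.
\end{corollary}

\begin{proof}
Let $\mathcal P=(V,(E_t)_{t\ge1})$ be the path from \Cref{thm:path}.

(1) Join the ends of~$\mathcal P$ by an edge that is present in step~1 only. Only walks starting at one of its two endpoints can use it, so every payoff changes by at most~2. An $r$-equilibrium on the cycle is thus an $(r+4)$-equilibrium on~$\mathcal P$.

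(2) Add a pendant vertex~$v'$ for each $v\in V$. In step~1, all edges within~$V$ and all edges $\{v,v'\}$ are present. In step $t+1$, the edge set is~$E_t$. This is a shrinking split graph. For $p\in V$, we have $\td(v',p)=1+\td_{\mathcal P}(v,p)$, and all vertices of $V\setminus\{p\}$ reach~$p$ at step~1. So the payoffs for distinct positions in~$V$ exceed those on~$\mathcal P$ by exactly one.

A pendant position wins at most two vertices. On the other hand, against any position, one of the vertices $0$ and $1/k$ wins at least $10k$ vertices. Hence $\beta(y)\ge5k$ for all~$y$. If $r<5k-2$, then an $r$-equilibrium uses no pendant vertex and is an $(r+1)$-equilibrium on~$\mathcal P$. For $r\ge5k-2$, the claim is trivial.
\end{proof}

\section{Equilibria with Small Supports}\label{sec:upper}

We now show that the examples of \Cref{sec:lower} leave little room for improvement. Both support bounds start from a Nash equilibrium $(x_1,x_2)$ and replace each~$x_i$ by a strategy~$x_i'$ with
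\begin{equation}\label{eq:sparse}
\supp(x_i')\subseteq\supp(x_i)\qquad\text{and}\qquad|u(p,x_i')-u(p,x_i)|\le r/2\quad\text{for all }p\in V.
\end{equation}
Every vertex in use was a best response before, so $(x_1',x_2')$ is an $r$-equilibrium.

\subsection{Paths and Cycles}

\begin{theorem}\label{thm:arc}
For every temporal path or cycle~$\Gg$ with $n$ vertices and every $r>0$, the game $\rVor(\Gg,2)$ has an $r$-equilibrium of size at most $\lceil2n/r\rceil$.
\end{theorem}

\begin{proof}
Let $s=\lceil2n/r\rceil$, and number the vertices $1,\dots,n$ along the graph. Define $x_i'$ by rounding each cumulative probability $x_i([j])$ down to a multiple of $1/s$. Then $x_i'$ uses at most $s$ vertices, all from $\supp(x_i)$. The probability of an interval, or of its complement, changes by at most $1/s$.

For any $v$ and~$p$, the set $\{q:\td(v,q)\le\td(v,p)\}$ is connected in the underlying graph, so it is an interval or the complement of one. Hence the probability that $p$ wins~$v$ changes by at most $1/s$. Summing over~$v$ gives~\eqref{eq:sparse}.
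\end{proof}

The numbers of changing edges in our examples are optimal as well. A path without changing edges is a temporally connected tree and so has a pure equilibrium~\cite{PF24}. For cycles, we supply a proof of the following statement from~\cite{PF24}.

\begin{proposition}\label{prop:one}
If a temporal cycle~$\mathcal C$ has at most one changing edge, then $\rVor(\mathcal C,2)$ has a pure Nash equilibrium.
\end{proposition}

\begin{proof}
Number the vertices $1,\dots,n$ along the cycle so that only $\{n,1\}$ may change. Let $p=\lceil n/2\rceil$ and $q=p+1$. Put $\eta=1$ if $n$ is odd and $\{n,1\}\notin E_1$, and $\eta=0$ otherwise. All temporal distances to $p$ and~$q$ equal the distances in the static cycle, except that $\td(1,q)$ is larger by~$\eta$. No temporal distance is smaller than the static one. On the static cycle, no payoff exceeds $\lfloor n/2\rfloor$, since a reflection exchanges the two positions.

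Hence any position wins at most $\lfloor n/2\rfloor$ vertices against~$p$ and at most $\lfloor n/2\rfloor+\eta$ against~$q$. The pair $(p,q)$ attains both bounds. Indeed, $q$ wins $q,\dots,n$, while $p$ wins $2,\dots,p$, and $p$ also wins vertex~$1$ if $n$ is even or $\eta=1$.
\end{proof}

\subsection{Arbitrary Temporal Graphs}

Sampling gives supports whose size is quadratic in $n/r$. To get a linear dependence, we repeatedly halve the support using a coloring of small discrepancy, as in~\cite{MWW93}. We need the following consequence of Banaszczyk's vector balancing theorem.

\begin{theorem}[\cite{Ban98}; see~\cite{MNT20}]\label{thm:ban}
There is an absolute constant~$C$ with the following property. If $N\ge2$ and the vectors $a_1,\dots,a_N,b_1,\dots,b_m$ have Euclidean norm at most~$\alpha$, then there are signs $\chi_1,\dots,\chi_m\in\{-1,1\}$ such that $|\sum_j\chi_j\langle a_i,b_j\rangle|\le C\alpha^2\sqrt{\log N}$ for all $i\in[N]$.
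\end{theorem}

\begin{theorem}\label{thm:general}
For every temporal graph~$\Gg$ with $n\ge2$ vertices and every $0<r\le n$, the game $\rVor(\Gg,2)$ has an $r$-equilibrium of size $O((n/r)\log^{3/2}n)$.
\end{theorem}

\begin{proof}
We first describe one halving step. Let $y$ be uniform on a list $q_1,\dots,q_m$ of vertices, with repetitions allowed, where $m=2^h$ and $h\ge1$. For each $v\in V$, sort the indices $j\in[m]$ by decreasing $\td(v,q_j)$, breaking ties arbitrarily. The \emph{blocks} of~$v$ are the whole sorted list, its two halves, its four quarters, and so on. Each index lies in $h+1$ blocks of~$v$. For each $p\in V$, the set $\{j:\td(v,p)<\td(v,q_j)\}$ is a prefix of the sorted list. We write it as a disjoint union of at most $h+1$ blocks of~$v$.

Consider $0/1$ vectors with one coordinate for each pair $(v,I)$, where $I$ is a block of~$v$. Let $b_j$ indicate the pairs with $j\in I$. Let $a_p$ indicate the pairs where $I$ occurs in the union chosen for $v$ and~$p$. Let $a_*$ indicate the pairs with $I=[m]$. All these vectors have squared norm at most $n(h+1)$, and
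\[
\langle a_p,b_j\rangle=u(p,q_j),\qquad\langle a_*,b_j\rangle=n.
\]
With $\Delta=C(h+1)\sqrt{\log(n+1)}$, \Cref{thm:ban} yields signs such that
\[
\Big|\sum_j\chi_j\Big|\le\Delta\qquad\text{and}\qquad\Big|\sum_j\chi_ju(p,q_j)\Big|\le n\Delta\quad\text{for all }p\in V.
\]
Flip at most $\Delta/2$ signs so that exactly half are positive. The second bound then holds with $2n\Delta$. Let $y'$ be uniform on the $m/2$ entries with positive sign. For all~$p$,
\[
|u(p,y')-u(p,y)|=\frac1m\Big|\sum_j\chi_ju(p,q_j)\Big|=O\Big(n\sqrt{\log n}\;\frac{h+1}{2^h}\Big).
\]

Now let $2^g$ be the least power of two that is at least $C'(n/r)\log^{3/2}n$, for a large absolute constant~$C'$. If $2^g\ge n$, then any Nash equilibrium is small enough, so assume $g<\log n$. Take a Nash equilibrium $(x_1,x_2)$. Approximate $x_i$ by the uniform distribution on a list of vertices from $\supp(x_i)$ whose length is a power of two exceeding~$2^g$. If the list is long enough, every payoff changes by at most $r/4$. Then halve the list until $2^g$ entries remain. This changes every payoff by at most
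\[
\sum_{h>g}O\Big(n\sqrt{\log n}\;\frac{h+1}{2^h}\Big)=O\Big(\frac{n\log^{3/2}n}{2^g}\Big),
\]
which is at most $r/4$ for large~$C'$. The resulting strategies satisfy~\eqref{eq:sparse}.
\end{proof}

\Cref{thm:arc,thm:general} give the upper bounds of \Cref{thm:main} for $1\le r\le n$. For $r<1$, any Nash equilibrium has size at most $n\le2n/(r+1)$. The lower bounds follow from \Cref{sec:lower}, as listed in \Cref{tab:results}, by taking the largest example with at most $n$ vertices. This completes the proof of \Cref{thm:main}.

\section{Conclusion}\label{sec:conc}

On the 24 classes of Pawlowski and Froese, the two-player reverse game shows only two kinds of worst-case behavior. Either one vertex per player always suffices for a Nash equilibrium, or a constant fraction of all vertices can be necessary. On paths and cycles, the second behavior starts with the smallest number of changing edges that can rule out a pure equilibrium.

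Several questions remain. Our examples have linear lifetime, and it would be interesting to know the worst case on paths and cycles of constant lifetime. Outside paths and cycles, we have not determined the polylogarithmic factor for approximate equilibria. One may also weaken the notion of approximation and require only that each player's \emph{expected} payoff be within~$r$ of a best response. Our upper bounds and \Cref{thm:rotate}(1) remain valid then, the latter because its proof uses only~\eqref{eq:sum}, but our proofs for monotone graphs need the well-supported notion. Finally, does the classic game show the same dichotomy?

\end{document}
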